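\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Which Kernels Estimate Every Density\\ with Non-Vanishing Bandwidth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted kernel density estimator (KDE) places one kernel at each observation and learns the weights from the data. We determine which kernels allow such an estimator to be consistent while its bandwidth $\sigma$ stays fixed. For a Gaussian scale mixture $k$ with Fourier transform $\hat k(\xi)=\kappa(|\xi|)$, $L^1$ consistency for every density is possible if and only if either $\int_1^\infty r^{-2}\log(1/\kappa(r))\,dr=\infty$ or $1/\hat k$ is entire of zero exponential type. A corresponding dichotomy holds for all radial kernels and continuous densities. We then find the radial kernels for which $\sigma$ need not be tuned. Exactly when $1/\hat k$ is a polynomial, there are weights whose $L^1$ risk is at most a constant times that of the standard KDE with the best bandwidth $h\le\sigma$, for every density, every sample size and every $\sigma$. The Laplace kernel satisfies this oracle inequality in odd dimensions. In even dimensions it cannot consistently estimate any density that vanishes on a ball.
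\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n\in\rd$ be independent observations with density $f$. For a kernel $k$ and a bandwidth $\sigma>0$, write $k_\sigma=\sigma^{-d}k(\cdot/\sigma)$. The standard KDE is
\[
f_{KDE}=\frac1n\sum_{i=1}^n k_\sigma(\cdot-X_i).
\]
Its consistency is completely understood. When $k$ is a density, $f_{KDE}$ converges in $L^1$ for every $f$ if and only if $\sigma\to0$ and $n\sigma^d\to\infty$ \cite{DG}. The shape of the kernel does not enter this criterion.

Cruz Cort\'es and Scott \cite{CS} asked whether consistency is still possible with $\sigma$ fixed, if the weights $1/n$ are replaced by learned ones. Their practical motive was the hope that such an estimator would depend less on the choice of $\sigma$. They obtained $L^2$ consistency for continuous densities by allowing negative weights and by moving the centers from $X_i$ to $X_i+\Gamma_i$, where $\Gamma_i$ is artificial noise. They added the noise because centers outside the support of $f$ might be needed, and their proof requires the centers to fill the whole domain. This leaves two questions about weighted KDEs centered at the data. Which kernels can be consistent with a fixed bandwidth? For which kernels is the value of that bandwidth harmless?

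We answer both. There are exactly two ways for a radial kernel to be consistent. Either its translates from any small ball already span all functions, as for the Gaussian, or convolution with it is inverted by a local operator. Insensitivity to the bandwidth is rarer. It holds exactly for Green's functions of differential operators, and then it holds in a strong form: a bandwidth that is too large, by any amount, costs only a constant factor against the best standard KDE. This requires no assumption on $f$.

Section~\ref{sec:def} defines the estimators and Section~\ref{sec:related} discusses earlier work. The results are stated in Section~\ref{sec:results} and applied to common kernels in Section~\ref{sec:examples}. The proofs are in Section~\ref{sec:proofs}.

\section{Fixed bandwidth KDE at the sample points}\label{sec:def}

We study estimators of the form
\begin{equation}\label{eq:falpha}
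f_\alpha=\sum_{i=1}^n\alpha_i\,k_\sigma(\cdot-X_i),\qquad \alpha\in\R^n,
\end{equation}
and write $V_n$ for the space of all such functions. A \emph{weight rule} chooses $\alpha$ as a measurable function of the sample, and may depend on $k$ and $\sigma$. The error is measured in $L^p=L^p(\rd)$, with Lebesgue measure and $p\in\{1,2\}$. The estimate must therefore also be small outside the unknown support of $f$, where there are no centers.

We call $k$ \emph{$L^p$-consistent} for a class of densities if some weight rule, with $\sigma$ fixed, gives $\norm{f_\alpha-f}_p\to0$ in probability for each $f\in L^p$ in the class. Our classes are invariant under dilation, so the value of $\sigma$ does not affect this property. We take $\sigma=1$ unless stated otherwise.

Two rules suffice for all our positive results. For $p=2$ we use the quadratic program of \cite{CS} without the noise:
\begin{equation}\label{eq:qp}
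\min_{\norm{\alpha}_1\le R_n}\ \norm{f_\alpha}_2^2-2\sum_{i=1}^n\alpha_i\widehat h_i,
\qquad \widehat h_i=\frac1{n-1}\sum_{j\ne i}k_\sigma(X_j-X_i),
\end{equation}
where $R_n\to\infty$ and $R_n^2\log n/n\to0$. For $p=1$ we take a pilot estimator $\tilde f_n$ that is $L^1$-consistent for every density, and solve the convex program
\begin{equation}\label{eq:proj}
\min_{\alpha\in\R^n}\ \norm{f_\alpha-\tilde f_n}_1 .
\end{equation}
In both cases we select the minimizer of least Euclidean norm. By the triangle inequality, the solution of \eqref{eq:proj} satisfies
\begin{equation}\label{eq:transfer}
\norm{f_\alpha-f}_1\le\dist_1(f,V_n)+2\norm{\tilde f_n-f}_1 .
\end{equation}
Our negative results apply to every choice of weights, even one made with knowledge of $f$.

\section{Related work}\label{sec:related}

Weighted KDEs fitted by least squares are studied in \cite{GH,KS}. The consistency theorem of \cite{KS} uses a vanishing bandwidth. The closest work is \cite{CS}, which besides consistency gives $L^2$ rates for radial kernels when $f$ has full support in the domain, and for the box kernel with centers on a grid. A Gaussian kernel of fixed bandwidth is known to attain minimax rates in white noise and regression models \cite{LB,LR}. Density of Gaussian translates in $L^2(\R)$ is treated in \cite{CB}, and universal kernels in \cite{SFL}. Universality does not settle our problem, because it lets the centers range over the whole set on which the error is measured.

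The two alternatives we find have classical counterparts. The logarithmic integral is the quasi-analyticity condition of Beurling \cite{Koosis} and Ingham \cite{Ingham}, and we use Beurling's theorem and Ingham's construction. It also governs the existence of bump functions in reproducing kernel Hilbert spaces \cite{Karvonen}. Entire functions of zero type arise in the work of Levinson and McKean \cite{LM} on weighted trigonometric approximation, and in the theory of Gaussian Markov fields \cite{Pitt,Kotani}, where the parity of the dimension also matters \cite{McKean}. Lemma~\ref{lem:dichotomy} adapts an idea from that theory: the closure of an incomplete family of exponentials consists of entire functions. The last step of Lemma~\ref{lem:necessity} is the translation-invariant case of Peetre's theorem \cite{Peetre}.

Approximation by scattered translates of a Green's function through local polynomial reproduction is developed by DeVore and Ron \cite{DR}. Krieg and Sonnleitner \cite{KrS} show that uniform random points on a convex domain lose no logarithmic factor in certain Sobolev approximation problems, because large holes are rare. Lemma~\ref{lem:approx} builds on both ideas. The additional difficulty is that our centers are drawn from the very function being approximated, which may have arbitrary zeros and tails. Our pilot uses the selection method of Devroye and Lugosi \cite{DL}.

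\section{Theoretical Properties}\label{sec:results}

\paragraph{Notation}
We write $\hat g(\xi)=\int e^{-ix\cdot\xi}g(x)\,dx$, and $\gamma_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$, so that $\hat\gamma_t(\xi)=e^{-t|\xi|^2}$. The exponent conjugate to $p$ is $p'$, and $\dist_p$ is distance in $L^p$. The law of $X_1$ is $\mu$, and its closed support is $S$. For $E\subset\rd$, $W_p(E)$ is the closed span in $L^p$ of $\{k(\cdot-x):x\in E\}$. Positive constants $c,C$ may change from line to line. We use the following assumptions.

\paragraph{A0} The kernel $k:\rd\to\R$ is Borel, even, bounded and integrable, and $\int k=1$. This is assumed throughout. It makes $k*g$ bounded and continuous for every $g\in L^{p'}$.

\paragraph{A1} The kernel is radial. We then write $\hat k(\xi)=\kappa(|\xi|)$.

\paragraph{A2} The kernel is a Gaussian scale mixture: $k=\int\gamma_t\,d\nu(t)$ for a probability measure $\nu$ on $(0,\infty)$.

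\medskip
Assumption A2 implies A1. By Schoenberg's theorem, it describes the kernels whose radial profile is continuous and positive definite in every dimension. We begin by identifying the smallest error attainable in the limit.

\begin{lemma}\label{lem:limit}
Let $f\in L^p$ be a density, and put
\begin{equation}\label{eq:dual}
D_p(f):=\dist_p(f,W_p(S))=\sup\Big\{\int fg:\ \norm{g}_{p'}\le1,\ k*g=0\text{ on }S\Big\}.
\end{equation}
Almost surely, $\norm{f_\alpha-f}_p\ge D_p(f)$ for all $n$ and $\alpha$. The rules \eqref{eq:qp} for $p=2$ and \eqref{eq:proj} for $p=1$ give $\norm{f_\alpha-f}_p\to D_p(f)$ in probability.
\end{lemma}

In particular, \eqref{eq:qp} is $L^2$-consistent whenever any rule is. Formula \eqref{eq:dual} leads to two conditions on zero sets:
\begin{itemize}
\item[$(Z_p)$] every $g\in L^{p'}$ vanishes almost everywhere on $\{k*g=0\}$;
\item[$(O_p)$] every $g\in L^{p'}$ vanishes almost everywhere on the interior of $\{k*g=0\}$.
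\end{itemize}

\begin{lemma}\label{lem:criterion}
The kernel is $L^p$-consistent for all densities if and only if $(Z_p)$ holds. If $(O_p)$ holds, it is $L^p$-consistent for continuous densities. If $(O_p)$ fails, some density $f\in C_c^\infty$ has $D_p(f)>0$.
\end{lemma}

\subsection{Consistency for radial kernels}

Call $k$ \emph{complete} in $L^p$ if $W_p(B)=L^p$ for every ball $B$. Call $k$ \emph{local} if $1/\hat k$ is entire of zero exponential type. This means that there is an entire function $P$ on $\mathbb C^d$ such that
\[
P\hat k=1\ \text{ on }\rd,\qquad |P(\zeta)|\le C_\epsilon e^{\epsilon|\zeta|}\ \text{ for every }\epsilon>0 .
\]

\begin{thm}\label{thm:radial}
Let $k$ satisfy A1 and let $p\in\{1,2\}$. Then $k$ is $L^p$-consistent for continuous densities if and only if it is complete in $L^p$ or local. If it is neither, there are a density $f\in C_c^\infty$ and $c>0$ such that, almost surely, $\norm{f_\alpha-f}_p\ge c$ for all $n$ and $\alpha$.
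\end{thm}

No positivity, smoothness or moment condition is imposed on $k$. Completeness implies $(O_p)$, since then $k*g$ can vanish on a ball only when $g=0$. The theorem therefore follows from Lemma~\ref{lem:criterion} and the next two lemmas.

\begin{lemma}\label{lem:local}
A local kernel satisfies $(O_p)$.
\end{lemma}

\begin{lemma}\label{lem:dichotomy}
If $k$ satisfies A1 and $(O_p)$ and is not complete in $L^p$, then $k$ is local.
\end{lemma}

\subsection{Universal consistency for Gaussian scale mixtures}

Under A2 the criterion becomes explicit, no longer depends on $p$, and covers all densities.

\begin{thm}\label{thm:universal}
Let $k$ satisfy A2 and let $p\in\{1,2\}$. The following are equivalent.
\begin{itemize}
\item[(a)] The kernel is $L^p$-consistent for all densities.
\item[(b)] The kernel is $L^p$-consistent for $C_c^\infty$ densities.
\item[(c)] Either $k$ is local, or
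\begin{equation}\label{eq:log}
\int_1^\infty\frac{\log(1/\kappa(r))}{r^2}\,dr=\infty .
\end{equation}
\end{itemize}
\end{thm}

The support of a general density can be nowhere dense, so (a) needs more than locality on open sets. The additional ingredients are as follows.

\begin{lemma}\label{lem:quasi}
Let $k$ satisfy A2. If \eqref{eq:log} holds, then $\{k*g=0\}$ has measure zero for every nonzero $g\in L^{p'}$. If \eqref{eq:log} fails, then $k$ is not complete in $L^p$.
\end{lemma}

\begin{lemma}\label{lem:measurable}
A local kernel satisfying A2 satisfies $(Z_p)$.
\end{lemma}

These lemmas show that (c) implies $(Z_p)$, and hence (a). Clearly (a) implies (b). If (b) holds and \eqref{eq:log} fails, then $k$ is not complete, so it is local by Theorem~\ref{thm:radial}. This proves Theorem~\ref{thm:universal}.

\subsection{Convergence rates and insensitivity to the bandwidth}

Consistency for each $\sigma$ does not say how many observations are needed to make up for a poor choice of $\sigma$. To address this we compare with the standard KDE at its best bandwidth. A \emph{standard kernel} is a probability density $M$ that tends to zero at infinity and is bounded below by a positive constant near the origin. The Gaussian, box, Epanechnikov and Laplace kernels all qualify. Let $f_{M,h}=n^{-1}\sum_iM_h(\cdot-X_i)$.

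\begin{thm}\label{thm:oracle}
Let $k$ satisfy A1. The following are equivalent.
\begin{itemize}
\item[(a)] The function $1/\hat k$ is a polynomial.
\item[(b)] Some weight rule satisfies $\sup_{\sigma\ge1}\E\norm{f_\alpha-f}_1\to0$ for every density $f\in C_c^\infty$.
\item[(c)] There is a weight rule such that, for each standard kernel $M$,
\begin{equation}\label{eq:oracle}
\E\norm{f_\alpha-f}_1\le C\inf_{0<h\le\sigma}\E\norm{f_{M,h}-f}_1
\end{equation}
for every density $f$, every $n\ge1$ and every $\sigma>0$. Here $C$ depends only on $k$ and $M$.
\end{itemize}
\end{thm}

We prove a bound stronger than \eqref{eq:oracle}. Fix an integer $m\ge3$. Let $\Delta_tf=f(\cdot+t)-f$, let $Q(x,h)=x+[-h/2,h/2)^d$, and put $v_n(y)=\min\{y,\sqrt{y/n}\}$. Define a bias term and a stochastic term by
\[
\omega_m(f,h)=\sup_{|t|\le h}\norm{\Delta_t^mf}_1,\qquad
\Lambda_n(f,h)=h^{-d}\int v_n\big(\mu(Q(x,h))\big)\,dx,
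\]
and let $B_{n,m}(f,h)=\omega_m(f,h)+\Lambda_n(f,h)$. The next three lemmas hold for all densities $f$ and all $n\ge1$. The first is the main step.

\begin{lemma}\label{lem:approx}
If $k$ satisfies A1 and $1/\hat k$ is a polynomial, then $\E\dist_1(f,V_n)\le C_{k,m}B_{n,m}(f,h)$ whenever $0<h\le\sigma$.
\end{lemma}

\begin{lemma}\label{lem:pilot}
There is an estimator with $\E\norm{\tilde f_n-f}_1\le C_{d,m}\inf_{h>0}B_{n,m}(f,h)$.
\end{lemma}

\begin{lemma}\label{lem:lower}
If $M$ is a standard kernel, then $B_{n,3}(f,h)\le C_M\,\E\norm{f_{M,h}-f}_1$ for all $h>0$.
\end{lemma}

The converse direction does not need radial symmetry.

\begin{lemma}\label{lem:necessity}
Under A0 alone, statement (b) of Theorem~\ref{thm:oracle} implies statement (a).
\end{lemma}

Suppose (a) holds, and use \eqref{eq:proj} with the pilot of Lemma~\ref{lem:pilot}. Then \eqref{eq:transfer} and Lemma~\ref{lem:approx} give
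\begin{equation}\label{eq:rate}
\E\norm{f_\alpha-f}_1\le C_{k,m}\inf_{0<h\le\sigma}B_{n,m}(f,h).
\end{equation}
With $m=3$, Lemma~\ref{lem:lower} yields (c). Consistency of the standard KDE shows that (c) implies (b), and Lemma~\ref{lem:necessity} completes the proof of Theorem~\ref{thm:oracle}.

If $f$ is supported in $[0,1]^d$ and $h\le1$, then $\Lambda_n(f,h)\le2^{d/2}(nh^d)^{-1/2}$ by Cauchy--Schwarz. Taking $h=n^{-1/(2s+d)}$ in \eqref{eq:rate} gives the usual minimax rate, with a rule that does not know the smoothness.

\begin{cor}\label{cor:rate}
Let $k$ satisfy A1, let $1/\hat k$ be a polynomial, and let $0<s<m$. If $f$ is supported in $[0,1]^d$ and $\omega_m(f,h)\le Hh^s$ for all $h$, then the rule in \eqref{eq:rate} satisfies
\[
\E\norm{f_\alpha-f}_1\le C_{k,m}(1+H)\,n^{-s/(2s+d)}\qquad\text{for all }\sigma\ge n^{-1/(2s+d)} .
\]
\end{cor}

Since $m$ is arbitrary, the limited smoothness of $k$ does not limit the rate.

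\section{Examples}\label{sec:examples}

The Mat\'ern kernel of order $\tau>d/2$ is given by $\kappa(r)=(1+r^2)^{-\tau}$. It satisfies A2 with $\nu$ a gamma law. The Laplace kernel $c_de^{-|x|}$ is the case $\tau=(d+1)/2$.

\begin{cor}\label{cor:examples}
Let $p\in\{1,2\}$.
\begin{itemize}
\item[(i)] A Mat\'ern kernel of integer order is $L^p$-consistent for all densities and satisfies \eqref{eq:oracle}.
\item[(ii)] For a Mat\'ern kernel of non-integer order, a density $f\in L^p$ has $D_p(f)=0$ if and only if $S=\rd$.
\item[(iii)] No compactly supported kernel, radial or not, is $L^p$-consistent for $C_c^\infty$ densities.
\end{itemize}
\end{cor}

The Gaussian kernel satisfies \eqref{eq:log}. So do the Cauchy and Student kernels $c(1+|x|^2)^{-b}$ with $b>d/2$, for which $\nu$ is an inverse gamma law and $\kappa$ decays exponentially. The kernel with $\kappa(r)=\prod_{j\ge1}(1+r^2/j^4)^{-1}$ satisfies A2 and is local, although $1/\hat k$ is not a polynomial. Table~\ref{tab} collects these cases.

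\begin{table}[h]
\centering
\caption{What a fixed bandwidth can achieve with centers at the sample points.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Kernel & Consistent for all densities & Inequality \eqref{eq:oracle}\\
\midrule
Gaussian, Cauchy, Student & yes & no\\
$\kappa(r)=\prod_j(1+r^2/j^4)^{-1}$ & yes & no\\
Mat\'ern with $\tau\in\mathbb N$; Laplace with $d$ odd & yes & yes\\
Mat\'ern with $\tau\notin\mathbb N$; Laplace with $d$ even & no & no\\
Box, Epanechnikov, Wendland & no & no\\
\bottomrule
\end{tabular}
\end{table}

The table also shows when the noise of \cite{CS} is needed. Gaussian noise makes the centers dense in $\rd$, and under A2 we have $W_p(\rd)=L^p$ because $\hat k>0$. The noise is thus unnecessary for consistency in the first three rows, and it removes a real obstruction in the fourth.

\section{Conclusion}

With a vanishing bandwidth, consistency does not depend on the kernel. With a fixed bandwidth it does, and Theorems~\ref{thm:radial} and~\ref{thm:universal} describe this dependence. Theorem~\ref{thm:oracle} shows that radial Green's functions, and no other radial kernels, let the weights do all the work of a smaller bandwidth. The amount of smoothing must still be learned: in our rule the pilot learns it and passes it on to the weights. We have not bounded the size of the weights in \eqref{eq:proj} or studied their numerical stability. We also leave open whether Lemma~\ref{lem:measurable} holds for all radial local kernels, and which non-radial polynomials $1/\hat k$ admit \eqref{eq:oracle}.

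\section{Proofs}\label{sec:proofs}

\subsection{Reduction to zero sets}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
The equality in \eqref{eq:dual} is the Hahn--Banach theorem, since $\int g(y)k(y-x)\,dy=(k*g)(x)$. Almost surely the sequence $(X_i)$ lies in $S$ and is dense in $S$. Translation is continuous in $L^p$, so the increasing spaces $V_n$ lie in $W_p(S)$ and their union is dense in it. Thus $\dist_p(f,V_n)\downarrow D_p(f)$. This gives the lower bound and, by \eqref{eq:transfer}, the case $p=1$.

For $p=2$ we argue as in \cite[Lemma 1]{CS}. Let $h_i=(k*f)(X_i)$. The objective in \eqref{eq:qp} equals
\[
\norm{f_\alpha-f}_2^2-\norm f_2^2-2\sum_i\alpha_i(\widehat h_i-h_i).
\]
Hoeffding's inequality conditional on $X_i$, followed by a union bound, gives $\max_i|\widehat h_i-h_i|=O_P(\sqrt{\log n/n})$. The minimizer therefore has squared error at most
\[
\inf_{\norm\alpha_1\le R_n}\norm{f_\alpha-f}_2^2+O_P\big(R_n\sqrt{\log n/n}\big).
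\]
Each element of $\bigcup_nV_n$ is eventually feasible, so the infimum tends to $D_2(f)^2$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
Suppose $k*g=0$ on $S$. Under $(Z_p)$, $g=0$ a.e.\ on $S$. Under $(O_p)$, and for continuous $f$, $g=0$ a.e.\ on the open set $\{f>0\}\subset S$. In both cases $\int fg=0$, so $D_p(f)=0$.

If $(Z_p)$ fails for $g$, then $g$ has one strict sign on a bounded set of positive measure inside the closed set $\{k*g=0\}$. The uniform density on that set has $D_p(f)>0$ by \eqref{eq:dual}. If $(O_p)$ fails for $g$, then $g$ is a nonzero distribution on the interior of $\{k*g=0\}$. Hence $\int fg\ne0$ for some $C_c^\infty$ density $f$ supported there, and again $D_p(f)>0$.
\end{proof}

\subsection{Consistency for radial kernels}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $N_t$ be the inverse Fourier transform of $P(\xi)e^{-t|\xi|^2}$. Shifting the contour of integration by $ix/2t$ gives
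\[
N_t(x)=(2\pi)^{-d}e^{-|x|^2/4t}\int P\Big(\xi+\frac{ix}{2t}\Big)e^{-t|\xi|^2}\,d\xi .
\]
Since $\epsilon|\xi|\le t|\xi|^2/2+\epsilon^2/2t$, we obtain for each $\epsilon>0$
\[
|N_t(x)|\le C_\epsilon t^{-d/2}\exp\Big(-\frac{|x|^2-2\epsilon|x|-2\epsilon^2}{4t}\Big).
\]
For $|x|\ge8\epsilon$ the exponent is at most $-|x|^2/8t$. Thus $N_t\in L^1$, and $\int_{|x|\ge\delta}|N_t|\to0$ as $t\to0$, for each $\delta>0$. Also $N_t*k=\gamma_t$, by taking Fourier transforms. As $k*g$ is bounded, $\gamma_t*g=N_t*(k*g)$ tends to zero at every interior point of $\{k*g=0\}$. It also tends to $g$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
We approximate a narrow bump using nearby centers, and show that the Fourier transforms of the weights form a normal family of entire functions.

\emph{Step 1: a function that witnesses incompleteness.}
There is a nonzero $g\in L^{p'}$ such that $u=k*g$ vanishes on an open ball. By $(O_p)$, $u\not\equiv0$. The function $\gamma_1*u$ is then real analytic and not identically zero, so it is nonzero at some point of that ball. After a translation, we may assume that $u=0$ on $B(0,a)$ and $(\gamma_1*u)(0)\ne0$.

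For $\im z>0$, let $G_z$ have Fourier transform $(|\xi|^2-z^2)^{-1}$. If $|\theta|=1$, $\re\theta>0$ and $\re(\theta z^2)<0$, then
\[
G_z=\theta\int_0^\infty e^{t\theta z^2}\gamma_{t\theta}\,dt,\qquad\norm{\gamma_{t\theta}}_1=(\re\theta)^{-d/2}.
\]
The choice $\theta=i\bar z/|z|$ is admissible at $z$ and stays admissible nearby. Hence $z\mapsto G_z$ is analytic with values in $L^1$, and
\[
\norm{G_z}_1\le\frac{(|z|/\im z)^{d/2}}{|z|\im z}\le|z|^{d/2}\qquad\text{for }\im z\ge1 .
\]
Put $A(z)=(G_z*u)(0)$. Since $A(iy)=\int_0^\infty e^{-ty^2}(\gamma_t*u)(0)\,dt$, uniqueness of Laplace transforms gives $A\not\equiv0$. The function $z^{-d/2}A(z)$ is bounded and analytic on $\im z\ge1$. The logarithm of its modulus on the boundary line is therefore Poisson integrable, and so
\begin{equation}\label{eq:logA}
\int_\R\frac{\big|\log|A(t+i)|\big|}{1+t^2}\,dt<\infty .
\end{equation}

\emph{Step 2: a bound on one line.}
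Fix $0<\epsilon<a$ and a radial density $\chi\in C_c^\infty(B(0,\epsilon))$. By Lemma~\ref{lem:criterion}, $D_p(\chi)=0$. So there are finite signed measures $\lambda_j$ on $\supp\chi$ with $k*\lambda_j\to\chi$ in $L^p$. Averaging over the orthogonal group, we may take each $\lambda_j$ to be invariant under it. Define the even entire functions
\[
F_j(z)=\int e^{-izx_1}\,d\lambda_j(x),\qquad Y_\epsilon(z)=\int e^{-izx_1}\chi(x)\,dx .
\]
The function $w=G_z*u$ satisfies $(\Delta+z^2)w=0$ on $B(0,a)$, and is therefore smooth there. A smooth radial solution of this equation is determined by its value at the origin. The spherical averages of $w$ in this ball thus equal $A(z)$ times those of $e^{-izx_1}$. Consequently
\[
A(z)F_j(z)=\int w\,d\lambda_j=\int(k*\lambda_j)\,(G_z*g).
\]
By H\"older's inequality, $|A(z)F_j(z)|\le C|z|^{d/2}$ for $\im z\ge1$, with $C$ independent of $j$. By \eqref{eq:logA}, there is a function $b\ge0$, independent of $j$, such that
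\[
\log|F_j(t+i)|\le b(t),\qquad\int_\R\frac{b(t)}{1+t^2}\,dt<\infty .
\]

\emph{Step 3: a bound in the plane.}
We have $|F_j(z)|\le C_je^{\epsilon|\im z|}$. The Poisson inequality for bounded analytic functions, applied on each side of the line $\im z=1$, gives for $y\ne0$
\[
\log|F_j(i+x+iy)|\le\epsilon|y|+\frac1\pi\int_\R\frac{|y|\,b(t)}{(x-t)^2+y^2}\,dt .
\]
By treating $|t|\le4R$ and $|t|>4R$ separately, one sees that
\[
\iint_{x^2+y^2\le4R^2}\frac{|y|}{(x-t)^2+y^2}\,dx\,dy\le\frac{CR^3}{R^2+t^2}.
\]
Now $\log|F_j|$ is subharmonic, so it is bounded by its averages over discs of radius $R$. Thus
\begin{equation}\label{eq:normal}
\sup_j\max_{|z-i|\le R}\log|F_j(z)|\le2\epsilon R+CR\int_\R\frac{b(t)}{R^2+t^2}\,dt=2\epsilon R+o(R)
\end{equation}
as $R\to\infty$, by dominated convergence. By Montel's theorem, a subsequence converges locally uniformly to an even entire function $F^\epsilon$ that obeys the same bound. Taking Fourier transforms in $k*\lambda_j\to\chi$ gives $\kappa F^\epsilon=Y_\epsilon$ on $[0,\infty)$.

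\emph{Step 4: shrinking the bump.}
The even meromorphic function $\Psi=F^\epsilon/Y_\epsilon$ equals $1/\kappa$ on an interval $[0,r_0]$, so it does not depend on $\epsilon$. It has no poles, because $|Y_\epsilon(z)-1|\le e^{\epsilon|z|}-1$ tends to zero with $\epsilon$ at each $z$. By continuity, $\kappa\Psi=1$ on $[0,\infty)$. Let $\mathsf T$ denote the Nevanlinna characteristic. Since $Y_\epsilon(0)=1$ and $|Y_\epsilon(z)|\le e^{\epsilon|z|}$, \eqref{eq:normal} gives
\[
\max_{|z|\le R}\log|\Psi(z)|\le3\,\mathsf T(2R,\Psi)\le3\,\mathsf T(2R,F^\epsilon)+3\,\mathsf T(2R,Y_\epsilon)\le18\epsilon R+o(R).
\]
As $\epsilon$ is arbitrary, $\Psi$ has zero exponential type. Write $\Psi(z)=\Phi(z^2)$ with $\Phi$ entire. Then $P(\zeta)=\Phi(\zeta_1^2+\dots+\zeta_d^2)$ shows that $k$ is local.
\end{proof}

\subsection{Universal consistency}

If $\hat k\ge0$, then $\hat k\in L^1$. Indeed, $\int\hat k\,e^{-t|\xi|^2}d\xi=(2\pi)^d\int k\gamma_t$ stays bounded as $t\to0$. Under A2, $\kappa$ is positive and decreasing, so this also gives $\kappa(r)\le C/r$.

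We use Beurling's theorem in the following form (\cite[Ch.~VII]{Koosis}; see also \cite[Theorem 1.1]{DS}). \emph{If $\lambda$ is a finite complex measure on $\R$ with $\int_1^\infty y^{-2}\log\big(1/|\lambda|([y,\infty))\big)\,dy=\infty$, and $\hat\lambda$ vanishes on a set of positive measure, then $\lambda=0$.}

\begin{proof}[Proof of Lemma~\ref{lem:quasi}]
Assume \eqref{eq:log} and let $u=k*g$. We claim that if $u$ vanishes on a subset of positive length of a line $\{x+se:s\in\R\}$, $|e|=1$, then it vanishes on the whole line.

If $g\in L^2$, then $\hat u\in L^1$, and Cauchy--Schwarz gives
\[
\int_{|\xi|\ge y}|\hat u|\le\norm{\hat g}_2\big(\kappa(y)\norm{\hat k}_1\big)^{1/2}.
\]
Projecting along $\xi\mapsto\xi\cdot e$ shows that $s\mapsto u(x+se)$ is the Fourier transform of a measure whose tails are $O(\kappa(y)^{1/2})$. The claim follows from Beurling's theorem.

Now let $g\in L^\infty$. Take a Schwartz function $\phi$ with $\hat\phi=1$ on $|\xi|\le1$ and $\hat\phi=0$ on $|\xi|\ge2$, and put $\phi^R=R^d\phi(R\,\cdot)$. Then
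\[
\norm{\gamma_t-\gamma_t*\phi^R}_1\le Ce^{-tR^2/4}.
\]
To check this, scale to $t=1$. The bound is trivial for $R\le1$, and for $R\ge1$ it follows from $\norm F_1\le C\norm{\hat F}_{H^d}$. Integrating against $\nu$ gives $\norm{u-u*\phi^R}_\infty\le C\kappa(R/2)$.

Choose a nonzero Schwartz function $\eta$ on $\R$ with $\supp\hat\eta\subset[-1,1]$, and let $w(s)=\eta(s)u(x+se)$. The function $\eta(s)(u*\phi^R)(x+se)$ has spectrum in $[-2R-1,2R+1]$. Taking $R=y/3$ and using Plancherel's theorem, we get $\norm{\hat w}_{L^2(\R\setminus[-y,y])}\le C\kappa(y/6)$ for $y\ge3$. Since $\kappa(r)\le C/r$,
\[
\int_{\R\setminus[-y,y]}|\hat w|\le C\sum_{j\ge0}(2^jy)^{1/2}\kappa(2^jy/6)\le C\kappa(y/6)^{1/4}.
\]
Beurling's theorem gives $w=0$. The zeros of $\eta$ are isolated, so the claim follows.

Suppose that $\{u=0\}$ has positive measure. By polar coordinates, every point of $\rd$ lies on a line that meets this set in positive length. So $u\equiv0$. Since $\hat k>0$, we conclude that $g=0$, by Wiener's Tauberian theorem if $p=1$ and by Plancherel's theorem if $p=2$.

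Finally, suppose \eqref{eq:log} fails. We use Ingham's construction. The function $\psi(r)=\log(1/\kappa(r))+(d+1)\log(1+r)$ increases continuously from $0$ to $\infty$. Define $r_j$ by $\psi(r_j)=j$ for $j\ge1$. Then
\[
\sum_j\frac1{r_j}=\int_{r_1}^\infty\frac{\lfloor\psi(r)\rfloor}{r^2}\,dr<\infty .
\]
Let $\lambda$ be the law of $\sum_j3\sqrt d\,U_j/r_j$, where the $U_j$ are independent and uniform on $[-1,1]^d$. It has compact support. The characteristic function of the $j$th summand has modulus at most $1/3$ for $|\xi|\ge r_j$. Hence
\[
|\hat\lambda(\xi)|\le e^{1-\psi(|\xi|)}=e\,\kappa(|\xi|)(1+|\xi|)^{-d-1}.
\]
So $\hat g=\hat\lambda/\hat k$ defines a nonzero real function $g\in L^2\cap L^\infty$, and $k*g$ is the density of $\lambda$. It vanishes on a ball, so $k$ is not complete.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:measurable}]
We approximate the inverse of convolution with $k$ by differential operators. Write $1/\kappa(r)=\Phi(r^2)$, where $\Phi$ is entire of order at most $1/2$, real on $\R$, and $\Phi(0)=1$. By analytic continuation, $\Phi(w)\int e^{-tw}d\nu(t)=1$ for $\re w>0$. All zeros of $\Phi$ therefore have nonpositive real part. Hadamard's factorization theorem, with conjugate zeros paired, gives a finite or infinite product
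\[
\Phi(w)=\prod_j(1+b_jw+c_jw^2),\qquad b_j,c_j\ge0,\quad\sum_j(b_j+c_j)<\infty .
\]
Let $\Phi_N$ be the product of the factors with $j\le N$. Put $m_N(\zeta)=\Phi_N(w)/\Phi(w)$, where $w=\zeta_1^2+\dots+\zeta_d^2$.

We show that $|m_N|\le2$ on the tube $\{\zeta=\xi+i\eta:|\eta|<\delta\}$ for all $N$, if $\delta$ is small. If $|\xi|\ge3|\eta|$, then $|\im w|\le\re w$. So $w$ and $w^2$ have nonnegative real parts, and every factor has modulus at least one. Otherwise $|w|\le10\delta^2$, and any product of the factors has modulus at least $1-\sum_j(b_j|w|+c_j|w|^2)\ge1/2$. By Cauchy's estimates, the derivatives of $m_N$ of order at most $d$ are bounded on $\rd$, uniformly in $N$. Also $m_N\to1$ locally uniformly together with all derivatives.

Let $\mathcal H=L^2\big((1+|x|^2)^{-d}dx\big)$. This space contains $L^2$ and $L^\infty$, and its Fourier image is the Sobolev space $H^{-d}$. Multiplication by a function with $d$ bounded derivatives is bounded on $H^d$, and by duality on $H^{-d}$. The Fourier multipliers $m_N(D)$ are therefore uniformly bounded on $\mathcal H$. They converge strongly to the identity, since $C_c^\infty$ is dense in $H^{-d}$.

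Let $g\in L^{p'}$ and $u=k*g$. Then $\hat u=\hat k\hat g$ in $H^{-d}$, as one sees by truncating $g$, and $\hat k=m_N/\Phi_N(|\xi|^2)$. For $|\beta|\le2\deg\Phi_N$, the function $\xi^\beta/\Phi_N(|\xi|^2)$ is bounded together with its derivatives, so $\partial^\beta u\in\mathcal H\subset L^2_{\rm loc}$. The gradient of a Sobolev function vanishes a.e.\ on its zero set \cite[Lemma 7.7]{GT}. By induction, all these derivatives vanish a.e.\ on $\{u=0\}$. Hence so does $\Phi_N(-\Delta)u=m_N(D)g$. Letting $N\to\infty$ gives $g=0$ a.e.\ on $\{u=0\}$.
\end{proof}

\subsection{Approximation from the sample points}

The function $v_n$ is increasing and subadditive, and $v_n(y)\le y$. In particular $\Lambda_n\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
By dilation we may assume $h\le\sigma=1$. The polynomial $P=1/\hat k$ is radial and positive. Let $q$ be its degree. Since $\hat k\in L^1$, we have $q>d$. Let $L$ be the differential operator with symbol $P$, so that $F=k*LF$ for $F\in C_c^\infty$. By the Hahn--Banach theorem, for such $F$,
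\begin{equation}\label{eq:dualn}
\dist_1(F,V_n)=\sup_{u\in\mathcal U}\int(LF)\,u,
\end{equation}
where $\mathcal U$ is the set of functions $u=k*g$ with $\norm g_\infty\le1$ and $u(X_1)=\dots=u(X_n)=0$.

\emph{Step 1: functions in $\mathcal U$ are small on well-sampled cubes.}
Use a smooth dyadic partition of unity in frequency to write $k=\sum_{j\ge0}k^{(j)}$. Since $|\partial^\beta(1/P)|\le C_\beta(1+|\xi|)^{-q-|\beta|}$, rescaling each piece gives $\norm{\partial^\beta k^{(j)}}_1\le C_\beta2^{j(|\beta|-q)}$.

Let $u\in\mathcal U$, and let $I$ be a cube of side $\ell\le1$. The pieces with $2^j>1/\ell$ contribute at most $C\ell^q$ to $|u|$. The contribution of the other pieces has derivatives of order $q+1$ bounded by $C/\ell$. By Taylor's theorem there is a polynomial $T_I$ of degree at most $q$ with $\sup_I|u-T_I|\le C\ell^q$.

Fix an integer $a\ge1$, and call $I$ \emph{full} if each of its $2^{ad}$ dyadic subcubes of side $2^{-a}\ell$ contains a sample point. By Markov's inequality for polynomials, we can choose $a=a(q,d)$ so that $\sup_I|T_I|\le2\max_{X_i\in I}|T_I(X_i)|$ whenever $I$ is full. As $u(X_i)=0$, we obtain
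\begin{equation}\label{eq:full}
\sup_I|u|\le C\ell^q\qquad\text{for all }u\in\mathcal U\text{ and all full }I .
\end{equation}

\emph{Step 2: a stopping argument in one cube.}
Fix $\chi\ge0$ in $C_c^\infty((-\frac12,\frac12)^d)$ with $\int\chi=1$. For $Q=Q(x,h)$ put $\chi_Q=\chi((\cdot-x)/h)$. Let $T$ be a best $L^1(Q)$ approximation to $f$ among polynomials of degree less than $m$, and set
\[
e(Q)=\int_Q|f-T|,\qquad\Theta=\int_Q|T|\le\mu(Q)+e(Q).
\]
Let $I$ be a dyadic subcube of $Q$, with side $\ell=2^{-j(I)}h$. The Leibniz rule, the equivalence of norms on polynomials, and $\ell\le h\le1$ give
\[
\sup_I|L(\chi_QT)|\le C\ell^{-q-d}\int_I|T| .
\]
Applying this both to $I$ and to $Q$ yields
\begin{equation}\label{eq:two}
\ell^q\int_I|L(\chi_QT)|\le C\min\Big\{\int_I|T|,\ 2^{-j(I)(q+d)}\Theta\Big\}.
\end{equation}
Let $\mathcal I$ be the family of maximal dyadic subcubes of $Q$ that are not full. Sufficiently small cubes are never full, so $\mathcal I$ is a finite partition of $Q$. We claim that
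\begin{equation}\label{eq:stop}
\dist_1(\chi_QT,V_n)\le C\sum_{I\in\mathcal I}\min\Big\{\int_I|T|,\ 2^{-j(I)(q+d)}\Theta\Big\}.
\end{equation}
If $Q$ is not full, then $\mathcal I=\{Q\}$ and we approximate by zero. Otherwise each $I\in\mathcal I$ has a full parent, and the claim follows from \eqref{eq:dualn}, \eqref{eq:full} and \eqref{eq:two}.

Each $I\in\mathcal I$ contains a dyadic cube $J$ with $j(J)=j(I)+a$ and with no sample point. These cubes are disjoint. The equivalence of norms on polynomials gives
\[
\int_I|T|\le C\int_J|T|\le C\mu(J)+C\int_J|f-T| .
\]
Insert this in \eqref{eq:stop} and use $\norm{\chi_Q(f-T)}_1\le Ce(Q)$. Extending the sum to all empty dyadic subcubes of $Q$, we obtain
\[
\dist_1(\chi_Qf,V_n)\le Ce(Q)+C\sum_{J\text{ empty}}\min\big\{\mu(J),\ 2^{-j(J)(q+d)}\Theta\big\}.
\]

\emph{Step 3: taking expectations.}
A fixed cube $J$ is empty with probability at most $e^{-n\mu(J)}$, and $\mu(J)e^{-n\mu(J)}\le1/n$. The expectation of the last sum is therefore at most
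\[
\sum_{j\ge0}2^{jd}\min\big\{1/n,\ 2^{-j(q+d)}\Theta\big\}.
\]
Bounding the minimum by its second entry gives $C\Theta$. Bounding it by the geometric mean of the two entries gives $\sqrt{\Theta/n}\sum_j2^{-j(q-d)/2}$, and this series converges because $q>d$. The sum is thus at most $Cv_n(\Theta)\le Cv_n(\mu(Q))+Ce(Q)$. We have shown that
\begin{equation}\label{eq:cube}
\E\dist_1(\chi_Qf,V_n)\le C\big(e(Q)+v_n(\mu(Q))\big).
\end{equation}

\emph{Step 4: averaging over cubes.}
We have $f=h^{-d}\int\chi_{Q(x,h)}f\,dx$, and $\dist_1(\cdot,V_n)$ is a continuous seminorm on $L^1$. So \eqref{eq:cube} gives
\[
\E\dist_1(f,V_n)\le Ch^{-d}\int e(Q(x,h))\,dx+C\Lambda_n(f,h).
\]
By the equivalence of moduli of smoothness and $K$-functionals \cite[Ch.~5, \S4]{BS}, there is $F\in W^{m,1}$ with $\norm{f-F}_1+h^m\norm{\nabla^mF}_1\le C\omega_m(f,h)$. Poincar\'e's inequality gives $e(Q)\le\int_Q|f-F|+Ch^m\int_Q|\nabla^mF|$. Integrating in $x$ bounds the first term by $C\omega_m(f,h)$.
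\end{proof}

\subsection{Comparison with the standard KDE}

For fixed $c>0$ we have $\omega_m(f,ch)\le C\omega_m(f,h)$. Covering a cube by smaller ones shows likewise that $\Lambda_n(f,ch)\le C\Lambda_n(f,h)$. We also need the bound
\begin{equation}\label{eq:spread}
\rho:=\sup_x\mu(Q(x,1))\le C\,\omega_m(f,1)^{d/(d+m)} .
\end{equation}
To prove it, write $\omega=\omega_m(f,1)$ and assume $\omega\le1$, the other case being trivial. For $|t|\le1$ we have $|e^{it\cdot\xi}-1|^m|\hat f(\xi)|\le\omega$. Hence $|\hat f(\xi)|\le C\omega\min\{1,|\xi|\}^{-m}$. For $0<r\le1$ it follows that
\[
\rho\le C\norm{\gamma_1*f}_\infty\le C\int|\hat f(\xi)|e^{-|\xi|^2}d\xi\le C(r^d+\omega r^{-m}).
\]
Now take $r=\omega^{1/(d+m)}$.

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
We use the following consequence of the main theorem of \cite{DL}. \emph{If $K$ is a finite linear combination of indicators of cubes and $\int K=1$, then there is an estimator such that, for all densities $f$ and all $n\ge2$,}
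\begin{equation}\label{eq:DL}
\E\norm{\tilde f_n-f}_1\le C_K\inf_{h>0}\E\norm{f_{K,h}-f}_1+C_K\sqrt{\log n/n}.
\end{equation}
Take $K=\sum_{j=1}^m(-1)^{j+1}\binom mj j^{-d}\mathbf 1_{Q(0,j)}$. Then $f*K_h-f=\pm\int_{Q(0,1)}\Delta^m_{ht}f\,dt$, whose norm is at most $C\omega_m(f,h)$. Bounding by first moments and by the variance gives
\[
\E\big|f_{K,h}(x)-(f*K_h)(x)\big|\le Ch^{-d}v_n\big(\mu(Q(x,mh))\big).
\]
Therefore $\E\norm{f_{K,h}-f}_1\le CB_{n,m}(f,h)$.

It remains to absorb the last term of \eqref{eq:DL}. By dilation, it suffices to bound $B=B_{n,m}(f,1)$ below, uniformly in $f$. Put $b=d/(d+m)$. By \eqref{eq:spread},
\[
B\ge\Lambda_n(f,1)\ge\min\{1,(n\rho)^{-1/2}\}\ge c\min\{1,n^{-1/2}B^{-b/2}\}.
\]
Hence $B\ge cn^{-1/(2+b)}\ge c'\sqrt{\log n/n}$. For $n=1$, the same bound shows that $\tilde f_1=0$ suffices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
By dilation take $h=1$, and put $\mathcal R=\E\norm{f_{M,1}-f}_1$. Jensen's inequality gives $\norm{f-f*M}_1\le\mathcal R$, and so $\E\norm{f_{M,1}-f*M}_1\le2\mathcal R$. Choose $b,c_0>0$ such that $M\ge b$ on the closure of $Q(0,c_0)$.

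\emph{The bias term.}
Let $U$ be the uniform density on this cube, and let $|t|\le1$. For $l\ge1$, the convolution power $U^{*l}$ is a product of symmetric unimodal densities of height $O(l^{-1/2})$. So $\norm{\Delta_tU^{*l}}\le C(1+l)^{-1/2}$ in total variation, for all $l\ge0$. Write $M=\theta U+(1-\theta)M'$, where $\theta\in(0,1)$ and $M'$ is a density. If $N$ is binomial with parameters $j$ and $\theta$, then expanding $M^{*j}$ gives
\[
\norm{\Delta_tM^{*j}}\le C\,\E(1+N)^{-1/2}\le C\big(\theta(1+j)\big)^{-1/2}.
\]
Splitting $M^{*j}$ into three nearly equal factors yields $\norm{\Delta_t^3M^{*j}}\le C(1+j)^{-3/2}$. Apply $\Delta_t^3$ to the identity
\[
f=\sum_{j<J}M^{*j}*(f-f*M)+M^{*J}*f
\]
and let $J\to\infty$. This gives $\omega_3(f,1)\le C\mathcal R$.

\emph{The stochastic term.}
Fix $x$ with $(f*M)(x)<\infty$, and let $Y_i=M(x-X_i)$. The set $\{M\ge b/2\}$ is bounded, so \eqref{eq:spread} gives $\mathbb P(Y_1\ge b/2)\le C\mathcal R^{d/(d+3)}$. Since $\Lambda_n\le1$, we may assume that $\mathcal R$ is small enough to make this at most $1/2$. If the $Y_i'$ are independent copies of the $Y_i$, then
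\[
y:=\mathbb P(|Y_1-Y_1'|\ge b/2)\ge\tfrac12\,\mu(Q(x,c_0)).
\]
Let $N$ now count the indices with $|Y_i-Y_i'|\ge b/2$. Symmetrization and the inequalities of Khintchine and H\"older give
\[
\E\Big|\sum_i(Y_i-\E Y_i)\Big|\ge c\,\E\sqrt N\ge c\,\frac{(\E N)^{3/2}}{(\E N^2)^{1/2}}\ge\frac{c\,ny}{\sqrt{1+ny}}\ge c'n\,v_n(y).
\]
Dividing by $n$ and integrating in $x$, we get $2\mathcal R\ge c\Lambda_n(f,c_0)\ge c'\Lambda_n(f,1)$.
\end{proof}

\subsection{Necessity of a polynomial}

We use Tur\'an's lemma \cite{Nazarov}. \emph{If $T(s)=\sum_{j=1}^nc_je^{i\lambda_js}$ with real $\lambda_j$, and $0<\delta\le1$, then $\sup_{[0,1]}|T|\le(C/\delta)^{n-1}\sup_{[0,\delta]}|T|$, where $C$ is an absolute constant.}

\begin{proof}[Proof of Lemma~\ref{lem:necessity}]
Take a density $f\in C_c^\infty(B(0,1/2))$, so that $3/4\le|\hat f(\xi)|\le1$ for $|\xi|\le1$. By (b), there is a single $n$ such that, for each $\sigma\ge1$, some $n$ centers $x_j$ and weights $\alpha_j$ give $L^1$ error at most $1/4$. With $T_\sigma(\xi)=\sum_j\alpha_je^{-ix_j\cdot\xi}$, this implies
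\[
1/2\le|\hat k(\sigma\xi)\,T_\sigma(\xi)|\le5/4\qquad\text{for }|\xi|\le1 .
\]
Choose $r_0\in(0,1]$ with $\hat k\ge1/2$ on $|\xi|\le r_0$. Then $|T_\sigma|\le5/2$ on $|\xi|\le r_0/\sigma$. Tur\'an's lemma along each ray gives $|T_\sigma(\xi)|\le C\sigma^{n-1}$ for $|\xi|\le1$, with $C$ independent of $\sigma$. Thus $|\hat k|\ge c\sigma^{1-n}$ on the ball of radius $\sigma$. So $1/\hat k$ is continuous and grows at most polynomially.

For real $u\in C_c^\infty$, the formula $\hat g=\hat u/\hat k$ now defines a bounded continuous real function with $k*g=u$. By Lemma~\ref{lem:criterion}, (b) implies $(O_1)$. Hence $g(0)=0$ whenever $0\notin\supp u$. This says that the inverse Fourier transform of the tempered distribution $1/\hat k$ is supported at the origin. Therefore $1/\hat k$ is a polynomial.
\end{proof}

\subsection{Examples}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Part (i) follows from Theorems~\ref{thm:universal} and~\ref{thm:oracle}.

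For (ii), if $S=\rd$ then $W_p(S)=L^p$, because $\hat k>0$. Otherwise choose a nonzero $u\ge0$ in $C_c^\infty(\rd\setminus S)$, and let $g=(1-\Delta)^\tau u$. This is a Schwartz function, and $k*g=u$ vanishes on $S$. For $x\notin\supp u$ and all $z\in\mathbb C$,
\[
\big((1-\Delta)^zu\big)(x)=\frac1{\Gamma(-z)}\int_0^\infty t^{-z-1}e^{-t}(\gamma_t*u)(x)\,dt .
\]
Indeed, this holds for $\re z<0$ by the gamma integral, and both sides are entire in $z$ because $(\gamma_t*u)(x)=O(e^{-c/t})$. If $\tau$ is not an integer, then $1/\Gamma(-\tau)\ne0$, so $g$ has one strict sign on all of $S$. Thus $\int fg\ne0$, and $D_p(f)>0$ by \eqref{eq:dual}.

For (iii), the function $E(z)=\int e^{-izx_1}k(x)\,dx$ is even, entire and of exponential type. It has $E(0)=1$ and tends to zero along the real axis. By Hadamard's theorem it has a zero $z_0$. Let $g(x)=\re(e^{-iz_0x_1})\mathbf 1_{\{|x|\le R\}}$. For large $R$ we have $k*g=0$ on the unit ball, while $g>0$ near the origin. So $(O_p)$ fails, and Lemma~\ref{lem:criterion} applies.
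\end{proof}

\end{document}
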